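# Almost-Everywhere Resilient Consensus Against Mobile Malicious Agents: The Scaling Law for Geometric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real-valued consensus in synchronous networks where an adversary occupies up to $f$ agents in each round, moves freely, and leaves corrupted memory behind. The known mean subsequence reduced (MSR) protocols for this setting need every agent to have at least $2f$ neighbors. We ask what is achievable for larger $f$ if some agents may be wrong in each round. For $n$ agents placed at random in the unit square, with communication radius $r\le1$ and $nr^2\ge C\log n$, we show that the least number of wrong agents over all deterministic protocols is, with high probability,
$$\Theta\bigl(\min\{n,\ f+f^2/(nr^2)\}\bigr).$$
This is attained by the MSR protocol of Wang, Ishii, Bonnet and Défago with its trimming parameter fixed at two, when each agent listens to at most six neighbors chosen in advance from the topology and $f$. Thus a network of logarithmic degree can withstand any $f=o(\sqrt{n\log n})$ with a vanishing fraction of wrong agents. If all links in use are two-way, $O(\log^3 n)$ mobile agents defeat the protocol on the same network. We prove the corresponding law in every dimension $d\ge2$, and bounds with a logarithmic gap for arbitrary networks of bounded degree. The results are asymptotic, and the constants are very large.

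## 1 Introduction

Large sensor networks have to agree on common quantities even while some of their agents are under attack. MSR algorithms are a standard tool for this task [2]–[4]. Each agent discards the most extreme values it hears and averages the rest. It stores one number and never tries to identify the attackers.

This paper concerns adversaries that move from agent to agent. They can eventually visit the whole network, so no agent can rely on its own memory. Several models of such adversaries have been studied on complete graphs [5]–[8], and exact agreement has also been considered on other graphs [9], [10].

Wang, Ishii, Bonnet and Défago [1] introduced the broadcasting, or *malicious*, versions of three of these models. They gave MSR protocols in which an agent may discard its own value. On non-complete graphs, their conditions for tolerating $f$ mobile agents require either more than $n/2$ neighbors per agent or, when cured agents know their status, $(4f+1,2f+1)$-robustness. In their experiments on random geometric graphs, the success rate falls to almost zero once the adversaries outnumber the bound built into the protocol.

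These guarantees are limited by the size of a single neighborhood. This is unavoidable if every agent must be correct, since an adversary can surround an agent. For static faults, the established remedy is *almost-everywhere* agreement, which gives up a small number of agents [11], [12]. It is less clear that this helps against a mobile adversary, which can capture one neighborhood after another. We therefore ask whether a large network with short-range links can withstand far more mobile agents than any of its neighborhoods can, and whether a rule as simple as MSR can achieve this.

We make three contributions. First, we show that Protocol 1 of [1] can do so with no change to its update rule. We fix its trimming parameter at two and prescribe at most six neighbors to which each agent listens. On a planar random geometric graph of radius $r$ with $nr^2\ge C\log n$, the protocol then tolerates any $f\le cnr$, with $O(f+f^2/(nr^2))$ wrong agents per round (Theorem 3.1 and Corollary 4.1).

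Second, we show that this is optimal up to constant factors among all deterministic protocols, including those with clocks and unlimited memory and messages (Theorem 4.1). Within the MSR family of [1], both one-way links and a trimming parameter of at least two are needed for this scaling (Propositions 4.1 and 4.2).

Third, we treat arbitrary undirected networks of bounded degree, where we allow $O(\log n)$ numbers per agent. If a fixed fraction of the agents may be wrong, the tolerable number of mobile agents is given by the smallest balanced cut, up to a factor $O(\log n)$ in $f$ and a constant factor in that fraction (Theorem 5.1).

The idea is to keep values in motion. Agents forward them along long one-way paths of different lengths, and values are combined only where the paths end. In a square of side $\ell$ hops with about $\Delta$ agents per neighborhood, about $\Delta\ell^2$ values are in transit. They are renewed every $O(\ell)$ rounds, and in that time the adversary touches $O(f\ell)$ of them. This is a small fraction when $f\ll\Delta\ell$.

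The closest earlier work outside consensus is on reliable memories. Restoration by voting goes back to von Neumann [13], and its implementation with expanders to Pippenger [14]. Chilappagari and Vasić [15] preserve a codeword against a constant fraction of adversarial faults per step, using expander wiring with no geometric constraint. The automata of Toom [16] and Tsirelson [17] are geometrically local, and the latter alternates transport with voting, but their guarantees concern random noise. These works preserve given discrete data. Here the faults are adversarial, the links are short, there is no clock, and arbitrary real values must converge. Our proof also borrows Valiant's random formulas [18], the operator estimate behind the zig-zag product [19], and the staggered delays of interleavers [20].

Section 2 states the problem. Section 3 gives the construction for geometric networks, and Section 4 proves the lower bounds. Section 5 treats networks of bounded degree, and Section 6 concludes.

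## 2 Problem Formulation

### 2.1 General Notions

A network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ on $n$ agents, where $(j,i)\in\mathcal E$ means that $i$ hears the broadcasts of $j$ and can tell that they come from $j$. A *wiring* of $\mathcal G$ is a spanning subgraph. It specifies the neighbors to which each agent listens. A wiring is *two-way* if its edge set is symmetric.

**Definition 2.1 (Geometric networks).** Fix integers $d\ge2$ and $\rho\ge1$. We call $\mathcal G$ an *$(L,\Delta)$-network* if its agents are partitioned into cells indexed by $\{0,\dots,L-1\}^d$ such that:

1. Every cell has between $\Delta/2$ and $2\Delta$ agents.
2. Agents in the same cell, or in cells that share a face, hear each other.
3. There is no edge between cells whose indices differ by more than $\rho$ in some coordinate.

The main example is the random geometric graph, in which $n$ independent uniform points of $[0,1]^d$ are linked when their distance is at most $r\le1$. Take cubic cells with
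$$L=\lceil\sqrt{d+3}/r\rceil,\qquad \Delta=n/L^d=\Theta(nr^d).$$
Conditions 2 and 3 hold with $\rho=\lceil\sqrt{d+3}\rceil+2$. If $nr^d\ge C\log n$, then condition 1 holds with high probability by the Chernoff bound.

The letters $c$ and $C$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend only on $d$ and $\rho$.

### 2.2 Mobile Malicious Agents and Resilient Consensus with Loss

Agent $i$ has a real state $x_i(k)$ in round $k\ge0$. Each round consists of a send, a collect and an update step. In round $k$ an omniscient adversary occupies a set $\mathcal A(k)$ of at most $f$ agents, where $1\le f<n$. It controls their broadcasts and their memory. The other agents are *regular*. An agent's program, which includes the list of neighbors it listens to, is intact once the adversary leaves. A missing message is replaced by a default value.

We use the three mobility models of [1]:

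- **M1** [5]: The adversary changes hosts only at a send step. The former host sends one last corrupted value and then resumes the protocol.
- **M2** [6]: The adversary may leave at any step. In the next round the former host, called *cured*, is told that it was infected.
- **M3** [7]: This is like M2, except that the cured agent is not told.

Our protocols ignore the extra information in M2. We need only two properties, which all three models share.

**(A1)** For every $k$ there is a set $\mathcal F(k)\supseteq\mathcal A(k)$ of at most $2f$ agents, namely the present and the just-departed hosts, such that every agent outside $\mathcal F(k)$ holds and broadcasts in round $k$ what the protocol prescribes. For $k=0$ this is its initial value.

**(A2)** The adversary can stay on a fixed set of $f$ agents. It can also overwrite the states of any $f$ agents in each round, and otherwise let the protocol run.

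Let $\mathcal S$ be the smallest interval containing the initial values of the regular agents, and let $|\mathcal S|$ be its length. We relax the definition of [1] in the manner of [11].

**Definition 2.2 (Resilient consensus with loss).** A protocol reaches resilient consensus with *loss* $m$ if the following hold for all initial values and all behaviors of the adversary:

1. *Safety condition:* In every round, at most $m$ regular agents have states outside $\mathcal S$.
2. *Consensus condition:* There is $x^*\in\mathcal S$ such that, for every $\varepsilon>0$ and all sufficiently large $k$, at most $m$ regular agents have $|x_i(k)-x^*|>\varepsilon$.

The exceptional agents may change from round to round. Cured agents count as regular.

## 3 An MSR Protocol for Geometric Networks

### 3.1 The Protocol and the Resilient Consensus Result

Fix a wiring in which every agent listens to at least $2s$ neighbors.

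**Protocol MSR($s$).** In round $k$, each regular agent $i$ does the following.

1. *(Send)* It broadcasts $x_i(k)$.
2. *(Collect)* It records the values of its neighbors in the wiring.
3. *(Update)* It sorts these values together with its own and removes the $s$ largest and the $s$ smallest. It sets $x_i(k+1)$ to a convex combination of the remaining values, with positive weights.

This is Protocol 1 of [1] with parameter $s$. MSR(2) is also Protocol 3 of [1] tuned for a single adversary. In our positive results, the weights may vary arbitrarily with the agent and the round, provided they are at least some fixed $\gamma\in(0,1/3]$.

**Theorem 3.1.** *There are constants $\Delta_0,c,C$ with the following property. For every $(L,\Delta)$-network with $\Delta\ge\Delta_0$ and every $\ell\in\{1,\dots,L\}$, there is a wiring in which each agent listens to at most six neighbors, such that under each of M1, M2 and M3, and for every*
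$$f\le c\,\Delta\,\ell^{\,d-1},$$
*MSR(2) reaches resilient consensus with loss $Cf\ell$.*

*Moreover, for $\varepsilon\in(0,1)$, all but $Cf\ell$ agents are within $\varepsilon|\mathcal S|$ of $x^*$ in every round $k\ge C_\gamma\bigl(L+\ell\log(n/\varepsilon)\bigr)$, where $C_\gamma$ also depends on $\gamma$.*

The proof has three parts. We build a filter of constant size from MSR(2) agents. We then connect many filters by paths of different lengths and analyze the resulting network. Finally, we lay this network out in the cells. Only (A1) is used, so the theorem also holds if faulty agents send different values to different neighbors.

### 3.2 Filters

A *group* is a set of six agents. It is *sound* in round $k$ if it has no member in $\mathcal F(k)$. It *lies in* an interval, or is *at most* $u$, if this holds for all six states. We use two kinds of groups.

A *mixer* has two input groups, and all its members listen to the same six agents, three from each input. If the two inputs coincide, the members listen to that entire group, and the mixer is called a *relay*. Suppose that a member hears $z_1\le\dots\le z_6$. Whatever its own value is, it retains three values from $[z_1,z_6]$. The smallest is at most $z_3$ and the largest is at least $z_3$. Its next state $x$ therefore satisfies
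$$\gamma z_3+(1-\gamma)z_1\ \le\ x\ \le\ \gamma z_3+(1-\gamma)z_6. \tag{1}$$

A *voter* has four distinct input groups, and its members listen to one agent from each. A member computes the median of five values. If three of the four values it hears are at most $u$, then so is its next state. The same holds for lower bounds.

In particular, both kinds preserve any interval that contains all the values they hear.

**Lemma 3.1.** *For every $D$ there is a network of groups in layers $0,\dots,\Lambda$, called a filter, of the following form. Layer $0$ consists of $D$ input groups, every other group is a mixer or voter fed by the preceding layer, and layer $\Lambda$ is one output group.*

*Suppose that layer $j$ is sound in round $k+j$ for all $j$, and that all but at most $2^{-10}D$ inputs lie in $[v,u]$ in round $k$. Then the following hold in round $k+\Lambda$.*

1. *The output lies in $[v,u-\eta_0]$ or in $[v+\eta_0,u]$, where $\eta_0=\gamma(u-v)/2$.*
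2. *If at least $D/10$ inputs were at most $u-\eta$, with $\eta\ge0$, then the output is at most $u-\gamma^5\eta$. The symmetric statement holds at the lower end.*

*Proof:* Choose $t$ with $2^t\ge2D$. Take a complete 4-ary tree with $t$ layers of voters. Feed each input of its bottom layer by a separate binary tree with five layers of mixers. Choose the 32 leaves of every mixer tree independently and uniformly from the $D$ input groups. The output is a relay fed by the top voter.

Fix sets $A$ and $B$ of inputs with $|A|\le2^{-10}D$ and $|B|\ge D/10$. Call a mixer tree *spoiled* if it has a leaf in $A$ or no leaf in $B$. This has probability
$$p_0\le 2^{-5}+0.9^{32}<1/12.$$
Call a voter spoiled if at least two of its inputs are spoiled. The probability $p_j$ of this in voter layer $j$ satisfies $6p_{j}\le(6p_{j-1})^2$. Hence $p_t<2^{-2^t}\le4^{-D}$. There are at most $4^D$ pairs $(A,B)$, so we can fix the leaves so that the top voter is unspoiled for all of them.

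For statement 2, let $A$ be the inputs that do not lie in $[v,u]$, and let $B$ be those that are at most $u-\eta$. By (1), a mixer whose inputs are at most $u$ and at most $u-\eta'$, respectively, is at most $u-\gamma\eta'$. So the root of an unspoiled mixer tree is at most $u-\gamma^5\eta$. Unspoiled voters and the final relay inherit this bound. The lower end is symmetric.

Taking $\eta=0$ and $B$ equal to the complement of $A$ shows that the top voter lies in $[v,u]$. All members of the output hear the same six values, so they have the same $z_3$ in (1). Statement 1 follows by comparing $z_3$ with $(u+v)/2$. $\square$

### 3.3 Delay Networks

Fix an integer $\chi\ge1$ and set
$$\theta=2^{-11},\qquad \mu=2^{-15}/\chi,\qquad \lambda=\theta\sqrt\mu/3 .$$
There are constants $D_0$ and $q_0$ such that, for every $q\ge q_0$, some $D_0$-regular graph on $\{1,\dots,q\}$ has all nontrivial eigenvalues at most $\lambda D_0$ in absolute value [21, Theorem 1.3]. By König's theorem, its adjacency matrix is a sum of the matrices of permutations $\sigma_1,\dots,\sigma_{D_0}$. Put $D=D_0^2$, and fix a filter with $D$ inputs and depth $\Lambda$.

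A *delay network* is specified by the following data:

- A rooted tree of *blocks*, of depth $p$, with parent map $\pi$. The root is its own parent, and each block is the parent of at most $\chi$ blocks.
- Integers $q\ge q_0$ and $T>\Lambda$, with $T$ divisible by 4.
- Offsets $\delta(1),\dots,\delta(q)\in\{0,\dots,T-1\}$ such that, for all real $\omega$,
$$\Bigl|\frac1q\sum_{g=1}^q\exp(\mathrm i\omega\delta(g))-\frac1T\sum_{j=0}^{T-1}\exp(\mathrm i\omega j)\Bigr|\le\lambda. \tag{2}$$

Each block $b$ has $q$ filters. Their outputs are called the *gates* $(b,g)$, for $g=1,\dots,q$. For each $\alpha,\beta\in\{1,\dots,D_0\}$, a *wire* leads from gate $(\pi(b),\sigma_\beta\sigma_\alpha g)$ to the filter of gate $(b,g)$. This wire is a chain of $T+\delta(\sigma_\alpha g)-\Lambda$ relays, the last of which serves as an input group of the filter. Distinct groups are disjoint.

We also allow *followers*. A follower is an additional agent that listens to the six members of one group. Each group has at most $K$ followers.

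An *event* is a triple $(b,g,k)$ with $k\in\mathbb Z$. It represents gate $(b,g)$ in round $k$. Its $D$ *parents*, counted with multiplicity, are
$$\bigl(\pi(b),\ \sigma_\beta\sigma_\alpha g,\ k-T-\delta(\sigma_\alpha g)\bigr).$$
They belong to its *window*, which consists of the $qT$ events of block $\pi(b)$ in rounds $k-2T+1,\dots,k-T$.

Let $Z$ be a set of events of $\pi(b)$. An event of $b$ is *typical* for $Z$ if the fraction of its parents in $Z$ is within $\theta$ of the fraction of its window in $Z$. The next lemma ensures that the adversary gains little by concentrating on particular gates or particular rounds.

**Lemma 3.2.** *For every finite set $Z$ of events of $\pi(b)$, at most $\mu|Z|$ events of $b$ are not typical for $Z$.*

*Proof:* On square-summable functions $\varphi(g,k)$, define
$$(E\varphi)(g,k)=\frac1{D_0}\sum_\alpha\varphi(\sigma_\alpha g,k),\qquad (J\varphi)(g,k)=\frac1q\sum_{g'}\varphi(g',k),$$
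$$(Q\varphi)(g,k)=\varphi(g,k-T-\delta(g)).$$
These operators have norm at most one, and $\|E-J\|\le\lambda$. Averaging over the parents is the operator $EQE$, and $\|EQE-JQJ\|\le2\lambda$.

Let $W$ denote averaging over the window. The operator $JQJ-W$ is $J$ followed by a convolution in $k$, whose Fourier multiplier is at most $\lambda$ in absolute value by (2). Hence $\|EQE-W\|\le3\lambda$. Apply this to the indicator function of $Z$. The two averages differ by more than $\theta$ at no more than $9\lambda^2|Z|/\theta^2=\mu|Z|$ events. $\square$

### 3.4 Resilient Consensus in Delay Networks

**Proposition 3.1.** *Let MSR(2) run on a delay network with $n$ agents, and suppose that (A1) holds with $f\le2^{-18}q$. Then at most $CfT$ agents are outside $\mathcal S$ in any round. Moreover, there is $x^*\in\mathcal S$ such that, for $\varepsilon\in(0,1)$ and $k\ge C_\gamma T(p+\log(n/\varepsilon))$, at most $CfT$ agents are farther than $\varepsilon|\mathcal S|$ from $x^*$. Here $C$ depends only on $\chi$ and $K$.*

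We first set up notation and prove two lemmas. *Epoch* $e$ consists of the rounds $eT,\dots,(e+1)T-1$. The window of an event in epoch $e$ is contained in epochs $e-2$ and $e-1$.

Every group belongs to the wires or the filter leading to exactly one gate $(b,g)$. It lies a well-defined number $j<2T$ of steps before that gate, with $j=0$ for the gate itself. We say that the event $(b,g,k)$ *owns* this group in round $k-j$. Thus every group has exactly one owner in each round.

An event is *hit* if it owns a group in a nonnegative round in which that group is not sound. Let $h_b(e)$ be the number of hit events of block $b$ in epoch $e$. These hits come from faults in at most $3T$ rounds, so
$$\sum_b h_b(e)\le h:=6fT\le M/8,\qquad\text{where } M:=2^{-12}qT. \tag{3}$$

An event in a round $k\ge0$ is *bad* for a closed interval $I$ if it is hit or its gate does not lie in $I$. Events in negative rounds are not bad. Let $N_b(I,e)$ be the number of bad events of block $b$ in epoch $e$. An event is *clean* for $I$ if it is not hit and at most $2^{-10}D$ of its parents are bad. Finally, $I$ is *stable* in $b$ from epoch $e$ if $N_b(I,e')\le M$ for all $e'\ge e$.

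**Lemma 3.3.** *Let $e\ge2$, or let $e\ge0$ and $I=\mathcal S$. Suppose that $N_{\pi(b)}(I,e-2)$ and $N_{\pi(b)}(I,e-1)$ are at most $M$. Then no clean event of $b$ in epoch $e$ is bad, and the number of events of $b$ in that epoch that are not clean is at most*
$$h_b(e)+\mu\bigl(N_{\pi(b)}(I,e-2)+N_{\pi(b)}(I,e-1)\bigr)\ \le\ M/7. \tag{4}$$

*Proof:* Let $Z$ be the set of bad events of $\pi(b)$ in the two preceding epochs. It fills at most a fraction $2M/(qT)=2^{-11}$ of any window. So an event in epoch $e$ that is typical for $Z$ and not hit is clean. Lemma 3.2 and (3) give (4).

Now take a clean event with $e\ge2$. Each wire from a parent that is not bad delivers an input lying in $I$, by (1). By Lemma 3.1, the gate lies in $I$.

For $I=\mathcal S$ and $e<2$, some parents may be in negative rounds. Let $k$ be the round of the event. If $k\ge\Lambda$, then on each wire from such a parent the event owns a relay in round $0$. That relay is sound and hence lies in $\mathcal S$, so the same argument applies. If $k<\Lambda$, the event owns an entire layer of its filter in round $0$. That layer lies in $\mathcal S$, and so do the later layers in their rounds. $\square$

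**Lemma 3.4.** *If $I=[v,u]$ is stable in the root from epoch $e\ge0$, then a subinterval of length $(1-\gamma^{31}/2)(u-v)$ is stable in the root from epoch $e+14$.*

*Proof:* All events in this proof belong to the root, and "clean" refers to $I$. By Lemma 3.3, each epoch from $e+2$ on has at most $M/7$ events that are not clean. Put
$$\eta_j=\gamma^{5j+1}(u-v)/2.$$
By statement 1 of Lemma 3.1, the gate of every clean event in epoch $e+2$ lies in $[v,u-\eta_0]$ or in $[v+\eta_0,u]$. By symmetry, we may assume that the first alternative holds for a set $Z_0$ of at least $3qT/8$ clean events. Let $\mathcal J_0$ be the set of rounds of this epoch.

For $j=1,\dots,6$ we construct a run $\mathcal J_j$ of $jT/2$ consecutive rounds with two properties. It starts between $0$ and $2T$ rounds after $\mathcal J_{j-1}$ starts. All but $M$ of its events are clean and have gates lying in $[v,u-\eta_j]$; we denote the set of these events by $Z_j$.

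We choose $\mathcal J_j$ so that the window of each of its events contains at least $qT/8$ events of $Z_{j-1}$. Let $t$ be the first round of $\mathcal J_{j-1}$.

- For $j=1$, it suffices that the window share $3T/4$ rounds with $\mathcal J_0$, because it then misses at most $qT/4$ events of $Z_0$. This holds for the $T/2$ rounds starting at $t+7T/4-1$.
- For $j\ge2$, it suffices that the window share $T/4$ rounds with $\mathcal J_{j-1}$, because $qT/4-M\ge qT/8$. This holds for the $|\mathcal J_{j-1}|+T/2$ rounds starting at $t+5T/4-1$.

Consider an event in $\mathcal J_j$ that is clean and typical for $Z_{j-1}$. At least $(1/8-\theta)D\ge D/10$ of its parents are in $Z_{j-1}$. By Lemma 3.1, its gate lies in $[v,u-\eta_j]$. The run $\mathcal J_j$ meets at most four epochs, and $|Z_{j-1}|\le3qT$. So the number of other events in $\mathcal J_j$ is at most
$$4M/7+3\mu qT\le 4M/7+3M/8<M.$$
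This completes the construction.

The run $\mathcal J_6$ has length $3T$ and starts no later than epoch $e+14$ starts. It therefore contains two consecutive epochs, the first with index at most $e+14$. Each has at most $M$ events that are bad for $[v,u-\eta_6]$. Since the root is its own parent, Lemma 3.3 extends this bound to all later epochs. $\square$

*Proof of Proposition 3.1:* Write $N(I,e)=\sum_bN_b(I,e)$. Whenever Lemma 3.3 applies to all blocks, summing (4) gives
$$N(I,e)\le h+2^{-15}\bigl(N(I,e-2)+N(I,e-1)\bigr). \tag{5}$$
For $I=\mathcal S$, induction from the negative epochs shows that $\mathcal S$ is stable in every block from epoch $0$, and that $N(\mathcal S,e)\le2h$ for all $e$.

Lemma 3.4 now gives nested intervals $\mathcal S=\mathcal S_0\supseteq\mathcal S_1\supseteq\cdots$ with
$$|\mathcal S_j|=(1-\gamma^{31}/2)^j|\mathcal S|,$$
where $\mathcal S_j$ is stable in the root from epoch $14j$. Let $x^*$ be their common point.

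By Lemma 3.3, stability passes from a block to its children within two epochs. Hence $\mathcal S_j$ is stable in all blocks from epoch $e_j=14j+2p$. An epoch has at most $n$ events, since at least $T$ groups belong to each gate. Induction with (5) yields
$$N(\mathcal S_j,e)\le2h+n\,2^{-(e-e_j-1)}\qquad(e\ge e_j).$$
As $N$ and $h$ are integers, $N(\mathcal S_j,e)\le2h$ for $e>e_j+1+\log_2n$.

It remains to pass from events to agents. Take a round in epoch $e$. Let $I=\mathcal S$, or let $I=\mathcal S_j$ with $e>e_j+3+\log_2n$. Suppose that some group is unsound or does not lie in $I$ in this round. Mixers and voters preserve intervals, so its owner is hit or has a bad parent.

The owner is in one of the epochs $e,\dots,e+2$, and its parents are in the epochs $e-2,\dots,e+1$. Each event is a parent of at most $\chi D$ events. So there are at most $3h+8\chi Dh$ such owners. Each owns a bounded number of groups in one round, which gives $O(fT)$ such groups.

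Finally, a follower outside $\mathcal F(k)$ is in $I$ in round $k\ge1$ if its group was sound and lay in $I$ in round $k-1$. In round $0$ it is in $\mathcal S$. Followers therefore add $O(KfT)+2f$ exceptions. Taking $j=\lceil2\gamma^{-31}\ln(1/\varepsilon)\rceil$ completes the proof. $\square$

### 3.5 Proof of Theorem 3.1

We lay out a delay network with $\chi=d+1$. Let $a$ be the least multiple of 4 with $a\ge\max\{\Lambda+4d+2,\ q_0\}$. For a positive multiple $\kappa$ of $a$, to be chosen below, set
$$T=a\ell,\qquad q=\kappa\ell^{d-1},\qquad \delta(g)=g\bmod T.$$
Since $d\ge2$, $T$ divides $q$, and the left side of (2) is zero.

*Blocks.* List the nonnegative multiples of $\ell$ that are smaller than $L-\ell$, followed by $L-\ell$. The blocks are the cubes of $\ell^d$ cells whose lowest corner has all its coordinates in this list. They cover each cell at least once and at most $2^d$ times. The parent of a block is obtained by lowering its first nonzero corner coordinate to the preceding entry of the list. The block at the origin is the root. Each block is the parent of at most $d+1$ blocks, and $p\le dL/\ell$.

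*Gates.* A cell is a *hub* of a block if its coordinates relative to the corner sum to zero modulo $\ell$. A block has $\ell^{d-1}$ hubs, exactly one on each of its axis-parallel lines. We place $\kappa$ filters in each hub.

*Wires.* Fix a block $b$. Exactly $\kappa D$ of the wires into $b$ start at each hub of $\pi(b)$, and exactly $\kappa D$ end at each hub of $b$. We route each wire as a walk on the cells, with pauses allowed, and place one relay in the cell reached at each step. The walk has three stages.

(i) The wire moves straight to the corresponding hub of $b$. This takes at most $\ell$ steps and sends at most $\kappa D$ wires through any cell.

(ii) The wire moves to its target hub. Identify a hub with its first $d-1$ relative coordinates, and number the wires at each hub. The required rearrangement is then a permutation of $X_1\times\dots\times X_{d-1}$. Here $X_1$ records the first coordinate and the number of the wire, and $X_i$ records coordinate $i$ for $i\ge2$.

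By the Slepian–Duguid theorem [22], every permutation of a finite product $X\times Y$ is a composition of three permutations that change only the $X$, only the $Y$, and only the $X$ coordinate, respectively. By induction, our permutation is a composition of $2d-3$ permutations, each of which changes only one factor $X_i$.

To realize one of them, move along axis $i$ to the new coordinate, and then along axis $d$ to the hub on that line. The first leg is on a line through the departure hub, and the second is on a line through the arrival hub. So this takes at most $2\ell$ steps and makes at most $2\kappa D$ visits to any cell. Stages (i) and (ii) together take at most $4d\ell$ steps.

(iii) The wire is padded to its prescribed length. By the choice of $a$, between $2\ell$ and $2a\ell$ steps remain. Spend them on round trips along the line of $b$ that passes through the target hub in direction 1. With a pause at each end, a round trip takes $2\ell$ steps. Distribute the remaining steps as pauses, at most two per cell. Every cell of the line is then visited between $2$ and $2a+2$ times.

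All wires into $b$ stay in $b\cup\pi(b)$, and a cell lies in this union for a bounded number of blocks $b$. Hence every cell receives at most $C_1\kappa$ groups, where $C_1$ depends only on $d$. By stage (iii), every cell also receives at least $\kappa$ groups.

Let $\kappa$ be the largest multiple of $a$ with $6C_1\kappa\le\Delta/2$. For $\Delta\ge\Delta_0:=12C_1a$, we have $\kappa\ge\Delta/(24C_1)$. Each cell has enough agents for its groups. Distribute its remaining agents evenly as followers of these groups, so that $K\le48C_1+1$.

Every link that we use joins agents in the same cell or in cells that share a face. So we have obtained a wiring of $\mathcal G$, in which each agent listens to four or six neighbors. Since $q\ge c\Delta\ell^{d-1}$, $T=a\ell$ and $Tp\le adL$, the theorem follows from Proposition 3.1. $\square$

## 4 Limits on Resilience

### 4.1 Arbitrary Protocols

In this subsection, a protocol is any deterministic algorithm in which $x_i(k)$ is a designated part of the memory of agent $i$. Agents may have unlimited memory and messages, identifiers, a reliable round counter, and full knowledge of the network. Put
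$$\Phi(f)=\min\Bigl\{n,\ f+f\,(f/\Delta)^{1/(d-1)}\Bigr\}.$$

**Theorem 4.1.** *On an $(L,\Delta)$-network, under each of M1, M2 and M3, every protocol has loss at least $c\,\Phi(f)$.*

We use a standard indistinguishability argument. The separator has two layers, so that the adversary only needs to broadcast.

**Lemma 4.1.** *On any network, every protocol has loss at least $f$. Suppose further that $\mathcal V$ is partitioned into $U_0,B_0,B_1,U_1$, that agents of $U_j$ hear only agents of $U_j\cup B_j$, and that $|B_0|+|B_1|\le f$. Then the loss is at least $\min\{|U_0|,|U_1|\}/2$.*

*Proof:* For the first claim, the adversary writes values outside $\mathcal S$ into $f$ agents and leaves them.

For the second claim, let the loss be $m$. For $j=0,1$, let $\mathcal X_j$ be the fault-free execution in which all initial values equal $j$. By safety, at most $m$ agents have a state other than $j$ in any round of $\mathcal X_j$.

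Now give $U_j$ the initial value $j$. Let the adversary stay on $B_0\cup B_1$ and make $B_j$ repeat its broadcasts from $\mathcal X_j$. By induction on the rounds, $U_j$ behaves as in $\mathcal X_j$. For some $j$ we have $|x^*-j|\ge1/2$, and the consensus condition then forces $|U_j|-m\le m$. $\square$

*Proof of Theorem 4.1:* If $f<2\Delta(1+2\rho)^d$, then $\Phi(f)=O(f)$. If $f\ge2\Delta(1+2\rho)^d$ and $L<8\rho$, then $n=O(f)$. In both cases the first claim of Lemma 4.1 suffices.

Otherwise, let $t\ge1$ be the largest integer with
$$t\le L/4\qquad\text{and}\qquad 2\Delta\bigl((t+2\rho)^d-t^d\bigr)\le f.$$
Then $t\ge c\min\{L,(f/\Delta)^{1/(d-1)}\}$. Assign an agent to $U_0$, $B_0$, $B_1$ or $U_1$ according as the largest coordinate of its cell lies in
$$[0,t),\qquad [t,t+\rho),\qquad [t+\rho,t+2\rho),\qquad\text{or}\qquad [t+2\rho,L).$$
This partition satisfies the hypothesis of Lemma 4.1. Since $t+2\rho\le L/2$, both $U_0$ and $U_1$ contain at least $t^d$ cells. The loss is therefore at least $\Delta t^d/4\ge c\,\Phi(f)$. $\square$

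The term $f$ in $\Phi$ only reflects that cured agents are counted. The other term comes from an adversary that never moves.

**Corollary 4.1.** *On an $(L,\Delta)$-network with $\Delta\ge\Delta_0$, the least loss of any protocol under each of M1, M2 and M3 is $\Theta(\Phi(f))$. It is attained, up to a constant factor, by MSR(2) on a wiring with at most six neighbors per agent.*

*In particular, consider a random geometric graph with $r\le1$ and $nr^d\ge C\log n$. With high probability, loss $o(n)$ is achievable if and only if $f=o(nr)$. For $d=2$ the least loss is $\Theta(\min\{n,\ f+f^2/(nr^2)\})$.*

*Proof:* Let $c$ be the constant of Theorem 3.1. If $f\le c\Delta L^{d-1}$, apply that theorem with $\ell=\lceil(f/(c\Delta))^{1/(d-1)}\rceil\le L$. For larger $f$ we have $\Phi(f)=\Theta(n)$, and the upper bound is trivial. Theorem 4.1 gives the lower bound. For random geometric graphs, substitute $\Delta=\Theta(nr^d)$. $\square$

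### 4.2 Discussion

The construction uses the parameter $s=2$ and one-way links. We now show that MSR needs both.

Let all initial values be $0$, so that $\mathcal S=\{0\}$, and let the adversary write only the value $-1$. Then no state is ever positive. An agent that sorts at least $s+1$ negative values computes a negative state. Call a set of agents *closed* if each member listens to at least $s$ other members. Once all states in a closed set are negative, they stay negative without further attacks.

**Proposition 4.1.** *If $s\le1$, then on any wiring two mobile agents can force all states of MSR($s$) to be outside $\mathcal S$ from some round on.*

*Proof:* For $s=0$ every set is closed, so the adversary overwrites the agents one at a time. For $s=1$, we show how to enlarge any closed negative set $B\ne\mathcal V$, starting from the empty set.

If some agent outside $B$ listens to a member of $B$, overwrite it. Otherwise $\mathcal V\setminus B$ contains a directed cycle. If an arc of this cycle is negative in one round, then all of the arc except possibly its first agent is negative in the next round. By overwriting the next two agents in each round, the adversary extends the arc to the entire cycle, which is closed. $\square$

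**Proposition 4.2.** *On any two-way wiring of an $(L,\Delta)$-network, and for any $s$, $C\Delta^{d+1}$ mobile agents can force at least $9n/10$ states of MSR($s$) to be outside $\mathcal S$ from some round on.*

*Proof:* Cut each axis into intervals of $t=\lceil C_2\Delta\rceil$ cells, the last one possibly shorter. This divides the agents into boxes of size at most $2\Delta t^d=O(\Delta^{d+1})$. The number of links between different boxes is $O(L^d\Delta^2/t)$, which is at most $n/10$ if $C_2$ is large enough.

From each box, repeatedly delete an agent that has at most $s-1$ neighbors in what remains of the box. That agent has at least $2s$ neighbors, so at least $s+1$ of them are elsewhere. Its deletion therefore lowers the number of links leaving the remaining set by at least two.

Summed over the boxes, the number of leaving links is initially at most $n/5$. Hence at most $n/10$ agents are deleted. What remains of each box is closed, and the adversary overwrites these sets one per round. $\square$

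Table 1 compares the results at logarithmic degree. The experiments in [1] use all links of a geometric graph in both directions, and they do not allow a loss in our sense. By Proposition 4.2, allowing a loss is not enough by itself to obtain the optimal scaling. The agents must also ignore some of what they hear.

**Table 1.** Planar random geometric graphs with $nr^2=C\log n$.

| Protocol | Wiring | Mobile agents | Loss |
|---|---|---|---|
| MSR($s$), $s\le1$ | any | $2$ | $n$ |
| MSR($s$), any $s$ | two-way | $C\log^3n$ | at least $9n/10$ |
| MSR(2) | Theorem 3.1 | $o(\sqrt{n\log n})$ | $o(n)$ |
| Any deterministic protocol | any | $\Omega(\sqrt{n\log n})$ | $\Omega(n)$ |

## 5 A Protocol for Networks of Bounded Degree

Proposition 3.1 does not involve geometry. To use it on other networks, we let each agent simulate several agents of a delay network, which we call *virtual* agents. Two virtual agents joined by a link must have equal or adjacent hosts.

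**Protocol V.** Every virtual agent starts with the initial value of its host. In each round, each regular agent $i$ does the following.

1. *(Send)* It broadcasts the values of its virtual agents.
2. *(Collect)* It records the values to which its virtual agents listen.
3. *(Update)* It updates each virtual agent by MSR(2), and sets $x_i$ to a median of their values. An agent with no virtual agents keeps its state.

In this section, constants depend on the maximum degree and on a parameter $\xi\in(0,1/3]$.

**Theorem 5.1.** *Let $\mathcal G$ be an undirected network of bounded degree. Let $w$ be the least number of links leaving a set of between $\xi n$ and $(1-\xi)n$ agents. Under each of M1, M2 and M3, the following hold.*

1. *If $f\le c\,w/\log n$, then there is a placement of $O(\log n)$ virtual agents per agent for which Protocol V reaches resilient consensus with loss $2\xi n$.*
2. *If $f\ge2w$, then every deterministic protocol has loss at least $\xi n/3$.*

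We use the short-path flow theorem of Leighton and Rao [23] in the following form. Suppose that, in a bounded-degree graph on $n'$ vertices, every set $X$ of at most $n'/2$ vertices has at least $\alpha|X|$ leaving edges. Then, for some $R=O(\alpha^{-1}\log n')$, one can choose a random simple path between each ordered pair of vertices so that all paths have length at most $R$, and each vertex lies on at most $Rn'$ of them in expectation.

*Proof:* For statement 2, take a set attaining $w$. Let $B_0$ and $B_1$ be the inner and outer endpoints of its leaving links. Lemma 4.1 gives loss at least $\max\{2w,(\xi n-w)/2\}\ge\xi n/3$.

For statement 1, we first find an expanding subgraph. As long as possible, delete a set $X$ that contains at most half of the remaining agents and has fewer than $(w/n)|X|$ links to the other remaining agents. The union of the deleted sets always has fewer than $w$ leaving links. If its size ever reached $\xi n$, then at the first such moment it would be at most $(1+\xi)n/2\le(1-\xi)n$. This contradicts the definition of $w$.

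So the process ends with a graph $\mathcal H$ on $n'>(1-\xi)n$ agents. The flow theorem applies to $\mathcal H$ with $R=\lceil Cn\log n/w\rceil$. Since $1\le f\le cw/\log n$, we have $R\le n'$ if $c$ is small.

Take a delay network with one block and no followers. Let $T$ be the least multiple of 4 with $T\ge6R+\Lambda$, and let
$$q=\lceil C_3\,n\log n/R\rceil\ge C_3\log n.$$
For large $C_3$ we have $q\ge q_0$, and independent uniform offsets satisfy (2) with positive probability. Indeed, for fixed $\omega$, Hoeffding's inequality shows that the left side of (2) exceeds $\lambda/2$ with probability at most $4\exp(-\Omega(\lambda^2q))$. That side is periodic and $2T$-Lipschitz in $\omega$, so a union bound over $O(T/\lambda)=O(n)$ values of $\omega$ suffices.

Next, take a closed walk around a spanning tree of $\mathcal H$, and call it the *tour*. It has $2(n'-1)$ positions and visits each agent at least once and a bounded number of times. Spread the $q$ filters evenly along the tour. Any $R$ consecutive positions then contain $\Theta(\log n)$ filters.

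Route the wires independently through random intermediate agents, as in [24]. For each wire, choose a uniformly random agent $z$ of $\mathcal H$. From each of the two ends of the wire, advance along the tour by an independent uniform number of steps in $\{0,\dots,R-1\}$, and then follow a random Leighton–Rao path to $z$. Joining the two halves gives a route of length at most $4R$. Pad it to the prescribed length as in stage (iii) of Section 3.5, using the $R$ tour positions that start at the target.

The filters and the parts along the tour place $\Theta(\log n)$ groups on every agent of $\mathcal H$. Each agent is the starting point of $O(\log n/R)$ random paths in expectation, and their other ends are independent of the starting points and uniform. So each agent lies on $O(\log n)$ of these paths in expectation. A wire contributes at most two to this count. By the Chernoff bound and a union bound, there is a routing in which every agent of $\mathcal H$ hosts $\Theta(\log n)$ virtual agents.

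The virtual network satisfies (A1) with $f$ replaced by $f'=O(f\log n)$, and $f'\le2^{-18}q$ if $c$ is small. Proposition 3.1 bounds the number of exceptional virtual agents by $O(f'T)$. A median is outside an interval only if at least half of the values are. Hence the number of exceptional agents of $\mathcal H$ is
$$O(fT)=O(fn\log n/w),$$
which is at most $\xi n$ if $c$ is small. Fewer than $\xi n$ agents lie outside $\mathcal H$. $\square$

## 6 Conclusion

We have determined, up to constant factors, the least loss with which a geometric network with sufficiently many agents per cell can reach resilient consensus against $f$ mobile malicious agents. Once a vanishing fraction of the agents may be wrong, the tolerable number of adversaries is governed by the number of agents in a cross-section of the network, which can far exceed the size of a neighborhood. The optimum is attained by a scalar MSR rule with a fixed parameter and no clock.

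Several limitations remain. The constants in our proof are far too large for practical use. The wiring is designed in advance from the topology, and the optimal loss requires knowing $f$ up to a constant factor, although one wiring remains valid for all smaller $f$. When $\ell<L$, the other blocks follow the root block. It would be useful to find wirings with small constants that the agents can choose locally, and to decide whether the logarithmic gap in Theorem 5.1 is necessary for protocols of MSR type.

## References

[1] Y. Wang, H. Ishii, F. Bonnet, and X. Défago, "Resilient consensus against mobile malicious agents," arXiv:2006.11711, 2020.

[2] R. M. Kieckhafer and M. H. Azadmanesh, "Reaching approximate agreement with mixed-mode faults," *IEEE Trans. Parallel Distrib. Syst.*, vol. 5, 1994.

[3] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

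[4] N. H. Vaidya, L. Tseng, and G. Liang, "Iterative approximate Byzantine consensus in arbitrary directed graphs," in *Proc. PODC*, 2012.

[5] H. Buhrman, J. A. Garay, and J.-H. Hoepman, "Optimal resiliency against mobile faults," in *Proc. FTCS*, 1995.

[6] J. A. Garay, "Reaching (and maintaining) agreement in the presence of mobile faults," in *Proc. WDAG*, 1994.

[7] F. Bonnet, X. Défago, T. D. Nguyen, and M. Potop-Butucaru, "Tight bound on mobile Byzantine agreement," *Theor. Comput. Sci.*, vol. 609, 2016.

[8] S. Bonomi, A. Del Pozzo, M. Potop-Butucaru, and S. Tixeuil, "Approximate agreement under mobile Byzantine faults," *Theor. Comput. Sci.*, vol. 758, 2019.

[9] T. Sasaki, Y. Yamauchi, S. Kijima, and M. Yamashita, "Mobile Byzantine agreement on arbitrary network," in *Proc. OPODIS*, 2013.

[10] C. Dowden, "Agreement protocols on an arbitrary network in the presence of a mobile adversary," arXiv:1706.06789, 2017.

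[11] C. Dwork, D. Peleg, N. Pippenger, and E. Upfal, "Fault tolerance in networks of bounded degree," *SIAM J. Comput.*, vol. 17, 1988.

[12] E. Upfal, "Tolerating a linear number of faults in networks of bounded degree," *Inf. Comput.*, vol. 115, 1994.

[13] J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," in *Automata Studies*, Princeton Univ. Press, 1956.

[14] N. Pippenger, "On networks of noisy gates," in *Proc. FOCS*, 1985.

[15] S. K. Chilappagari and B. Vasić, "Reliable memories built from unreliable components based on expander graphs," arXiv:0705.0044, 2007.

[16] A. L. Toom, "Stable and attractive trajectories in multicomponent systems," in *Multicomponent Random Systems*, Dekker, 1980.

[17] B. S. Tsirelson, "Reliable storage of information in a system of unreliable components with local interactions," in *Lecture Notes in Math.*, vol. 653, Springer, 1978.

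[18] L. G. Valiant, "Short monotone formulae for the majority function," *J. Algorithms*, vol. 5, 1984.

[19] O. Reingold, S. Vadhan, and A. Wigderson, "Entropy waves, the zig-zag graph product, and new constant-degree expanders," *Ann. of Math.*, vol. 155, 2002.

[20] G. D. Forney, "Burst-correcting codes for the classic bursty channel," *IEEE Trans. Commun. Technol.*, vol. 19, 1971.

[21] N. Alon, "Explicit expanders of every degree and size," *Combinatorica*, vol. 41, 2021; arXiv:2003.11673.

[22] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*, Academic Press, 1965.

[23] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *J. ACM*, vol. 46, 1999.

[24] L. G. Valiant and G. J. Brebner, "Universal schemes for parallel communication," in *Proc. STOC*, 1981.
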